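# The Exact Threshold for the Oracle Property of SCAD on High Dimensions

Claude

*Autonomous unpublished manuscript*

Kim, Choi, and Oh showed that the oracle estimator is asymptotically a local minimum of the least squares criterion with the smoothly clipped absolute deviation (SCAD) penalty if the noise has $2k$ moments and $p/(\sqrt n\lambda)^{2k}\to0$. In this article we replace that sufficient condition by necessary and sufficient ones, for the same class of designs. First, when $p$ grows faster than every power of $n$ and a Lindeberg condition holds, we prove that the critical regularization parameter for standardized covariates is $\{\sigma^2-D(n^{-1}\log p)\}^{1/2}$, where $\sigma^2$ is the variance of the noise and $D$ is its Shannon distortion–rate function. The constant is exact: above this level the oracle property holds for every design, and below it the property fails for some design. Second, we give the exact condition under $2k$ moments, which admits any dimension with $\log p=o(n)$, and the limit law that replaces the threshold for polynomial $p$ and power tails. Third, we show that, under an identifiability condition, the same threshold makes the oracle estimator the unique global minimum. We evaluate the threshold for sub-Gaussian, Weibull-type, and power tails.

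KEY WORDS: Distortion–rate function; Heavy tails; High dimension; Oracle property; Regression; Smoothly clipped absolute deviation penalty.

## 1. INTRODUCTION

Penalized least squares is a standard way to select variables when covariates outnumber observations. The SCAD penalty of Fan and Li (2001) is attractive because it can return exactly the least squares fit on the relevant covariates. This is called the oracle property. It requires the regularization parameter $\lambda$ to be large relative to the noise and small relative to the signal. The smallest admissible $\lambda$ therefore determines how weak a signal SCAD can recover.

Kim, Choi, and Oh (2008) established the oracle property for $p\gg n$ while assuming nothing about the irrelevant covariates except a bound on their norms. For noise with $2k$ moments they required $p/(\sqrt n\lambda)^{2k}\to0$, which confines $p$ to $o(n^k)$. For light-tailed noise, later work reached $\lambda$ of order $(n^{-1}\log p)^{1/2}$ and showed how to compute the oracle solution under further design conditions (Zhang 2010; Wang, Kim, and Li 2013; Fan, Xue, and Zou 2014). Kim and Kwon (2012), Zhang and Zhang (2012), and Loh and Wainwright (2017) obtained global optimality or uniqueness for $p>n$, under sparse eigenvalue or restricted convexity conditions that also constrain the irrelevant covariates.

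For heavy tails, the best tools known to us are maximal inequalities that involve the sizes of the design entries (Wu and Wu 2016; Kuchibhotla and Patra 2022). Basu and Kuchibhotla (2025) and Chang (2026) studied their worst-case form up to constant factors. With only the column norms bounded, these inequalities give a sufficient level of order $n^{-1/2+1/(2k)}(\log p)^{1-1/(2k)}$, up to logarithmic factors in $n$. This level does not tend to 0 once $\log p$ reaches $\sqrt n$. To our knowledge, the exact level for a general noise distribution has not been identified.

In this article we identify it, including the constant. The idea is to regard the irrelevant covariates as a codebook that compresses the noise, so that the least favorable design is an optimal lossy source code. We also show that under $2k$ moments the correct power of $\log p$ is $1/2-1/(2k)$, and that global optimality needs no larger $\lambda$ than local optimality.

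Section 2 reviews SCAD, and Section 3 introduces the distortion–rate function. Section 4 states the theorems, Section 5 works out examples, and Section 6 discusses limitations. Proofs are in the Appendixes.

## 2. REVIEW OF SCAD

Let $Y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon$, where $\mathbf X=(X^1,\ldots,X^p)$ is a deterministic $n\times p$ matrix. The errors are iid copies of a variable $\epsilon$ whose distribution does not depend on $n$ and has mean 0 and variance $\sigma^2\in(0,\infty)$. The support of $\boldsymbol\beta^*$ is $S=\{1,\ldots,q\}$ with $q\ge1$, and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. The quantities $p$, $q$, and $\boldsymbol\beta^*$ may vary with $n$.

For fixed $a>2$, the SCAD criterion is

$$C(\boldsymbol\beta)=\frac1{2n}\|Y-\mathbf X\boldsymbol\beta\|^2+\sum_{j=1}^pJ_\lambda(|\beta_j|),\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm, $J_\lambda(0)=0$, and $J_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$. Thus $J_\lambda$ is concave, equals $\lambda t$ on $[0,\lambda]$, and equals $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$. Let $\mathcal A_n(\lambda)$ denote the set of local minima of (1).

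Write $P_T$ for the orthogonal projection onto the span of $\{X^j:j\in T\}$. The oracle estimator $\hat{\boldsymbol\beta}^o$ is the least squares estimator supported on $S$. For $j\notin S$ put $z_j=(X^j)^\top(\mathbf I-P_S)\boldsymbol\epsilon/n$. We use two standard facts.

K1. If $\max_{j\notin S}|z_j|<\lambda$ and $\min_{j\in S}|\hat\beta_j^o|>a\lambda$, then $\hat{\boldsymbol\beta}^o\in\mathcal A_n(\lambda)$.

K2. If $|z_j|>\lambda$ for some $j\notin S$, or $0<|\hat\beta_j^o|<a\lambda$ for some $j\in S$, then $\hat{\boldsymbol\beta}^o\notin\mathcal A_n(\lambda)$.

Under the hypotheses of K1, all $\boldsymbol\beta$ near $\hat{\boldsymbol\beta}^o$ satisfy

$$C(\boldsymbol\beta)-C(\hat{\boldsymbol\beta}^o)=\frac1{2n}\|\mathbf X(\boldsymbol\beta-\hat{\boldsymbol\beta}^o)\|^2+\sum_{j\notin S}(\lambda|\beta_j|-z_j\beta_j)\ge0.$$

Under those of K2, a directional derivative along coordinate $j$ is negative.

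## 3. THE DISTORTION–RATE FUNCTION

Let $I(U;\epsilon)$ denote mutual information, with natural logarithms. The distortion–rate function (Shannon 1959) is $D(r)=\inf\{\mathrm E(\epsilon-U)^2:I(U;\epsilon)\le r\}$, where $U$ ranges over square-integrable variables jointly distributed with $\epsilon$. We work with the explained variance

$$G(r)=\sigma^2-D(r)=\sup\{2\mathrm E(U\epsilon)-\mathrm EU^2:\ I(U;\epsilon)\le r\}.$$

Optimizing over the scale of $U$ gives

$$G(r)=\sup\{(\mathrm EU\epsilon)^2:\ \mathrm EU^2=1,\ I(U;\epsilon)\le r\}.\tag{2}$$

The function $G$ is nondecreasing with $G(0)=0$. It is concave, because mutual information is convex in the conditional law of $U$ given $\epsilon$. Hence

$$G(cr)\le cG(r)\quad\text{for }c\ge1.\tag{3}$$

If $t>0$ and $\pi=\Pr(|\epsilon|\ge t)>0$, then $U=t\,\mathrm{sign}(\epsilon)1(|\epsilon|\ge t)$ has entropy at most $\pi\log(2e/\pi)$ and satisfies $2\mathrm E(U\epsilon)-\mathrm EU^2\ge t^2\pi$. By (3),

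$$G(r)\ge t^2\min\{\pi,\ r/\log(2e/\pi)\}.\tag{4}$$

In particular, $G(r)>0$ for $r>0$. The next inequality connects $G$ with the scores $z_j$.

**Lemma 1.** If $\mathcal H$ is a finite subset of the unit ball of $R^n$, then
$$\mathrm E\max_{h\in\mathcal H}h^\top\boldsymbol\epsilon\le\{nG(n^{-1}\log|\mathcal H|)\}^{1/2}.$$

This is the converse argument of source coding (Cover and Thomas 2006, chap. 10), written as a maximal inequality. Bounding a maximum through the information carried by the maximizing index also appears in Russo and Zou (2016) and Jiao, Han, and Weissman (2016). Liu (2025) used a different rate–distortion function, that of the index, to bound suprema.

## 4. THE ORACLE PROPERTY

We use the following conditions, with fixed constants $M_1\ge1$ and $0<M_2\le M_1$.

A1. $\|X^j\|^2/n\le M_1$ for all $j$.

A2. The smallest eigenvalue of $\mathbf X_S^\top\mathbf X_S/n$ is at least $M_2$.

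A3. $q\le p/2$ and $q=o(n)$.

By a *design* we mean a sequence of matrices satisfying A1 and A2. These are the design conditions of Kim et al. (2008). Condition A3 is used only to construct least favorable designs.

### 4.1 The Exact Threshold

Define

$$\tau_n^2=nG\Big(\frac{\log p}n\Big),\qquad \lambda_n^*=\Big(\frac{M_1}n\Big)^{1/2}\tau_n=\Big[M_1\Big\{\sigma^2-D\Big(\frac{\log p}n\Big)\Big\}\Big]^{1/2}.$$

A4. $\log p/\log n\to\infty$, and $\mathrm E\{\epsilon^21(|\epsilon|>\eta\tau_n)\}=o(\tau_n^2/n)$ for every $\eta>0$.

The second part of A4 is a Lindeberg condition. It follows from the first part for all distributions in Section 5.

Condition A4 also holds whenever $\mathrm E|\epsilon|^{2k}<\infty$ and $\liminf n^{-1/k}\log p>0$ for some $k\ge1$. Indeed, (3) gives $\tau_n^2\ge G(1)\min(n,\log p)$, so the truncated moment is $o(\tau_n^{2-2k})=o(\tau_n^2/n)$. Taking $k=1$ shows that a finite variance is enough when $\liminf n^{-1}\log p>0$.

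Our main result is the following.

**Theorem 1.** Assume A4, and fix $\delta\in(0,1)$.

(a) If $\lambda_n\ge(1+\delta)\lambda_n^*$ and $\beta_{\min}\ge(1+\delta)a\lambda_n$, then for every design
$$\Pr\{\hat{\boldsymbol\beta}^o\in\mathcal A_n(\lambda_n)\}\to1.$$

(b) Under A3 there is a design such that, whatever the nonzero coefficients,
$$\Pr\{\hat{\boldsymbol\beta}^o\in\mathcal A_n(\lambda)\text{ for some }\lambda\le(1-\delta)\lambda_n^*\}\to0.$$

(c) If $\liminf\beta_{\min}/\lambda_n^*>0$, then for every design
$$\Pr\{\hat{\boldsymbol\beta}^o\in\mathcal A_n(\lambda)\text{ for some }\lambda\ge(1+\delta)\beta_{\min}/a\}\to0.$$

To first order, then, the values of $\lambda$ that work for all designs form exactly the interval $(\lambda_n^*,\beta_{\min}/a)$, and the critical signal strength is $a\lambda_n^*$. Parts (b) and (c) also cover data-dependent choices of $\lambda$.

When $n^{-1}\log p$ is a positive constant, the codebook behind (b) is the one in Shannon's source coding theorem. The regime of statistical interest is $n^{-1}\log p\to0$. There we need a coding theorem whose error is small relative to the vanishing quantity $G(n^{-1}\log p)$, and we prove one in Appendix B.

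### 4.2 Moment Conditions and Polynomial Dimensions

The next theorem does not need A4. Put

$$N=\min(n,p),\qquad m=\frac{\log p}{\log(N/\log p)}.$$

**Theorem 2.** Let $k\ge1$ be real. Assume A3, $p\to\infty$, $\log p=o(n)$, and $\beta_{\min}\ge(1+\delta)a\lambda_n$ for some $\delta>0$. Then $\Pr\{\hat{\boldsymbol\beta}^o\in\mathcal A_n(\lambda_n)\}\to1$ for every design and every noise distribution with $\mathrm E|\epsilon|^{2k}<\infty$ if and only if

$$\frac{Nm^{k-1}}{(\sqrt n\lambda_n)^{2k}}=O(1).\tag{5}$$

*Remark.* We always have $Nm^{k-1}=O(p)$. For $p\le n^2$ this holds because $m$ is bounded, and for $p>n^2$ because $Nm^{k-1}\le\sqrt p(\log p)^{k-1}$. Thus, for diverging $p$, Theorem 2 contains Theorem 1 of Kim et al. (2008), whose assumptions force $\beta_{\min}/\lambda_n\to\infty$. For $p=n^\alpha$ with $\alpha\ge1$, their condition is $\lambda_n\gg n^{-1/2+\alpha/(2k)}$, whereas (5) allows $\lambda_n=n^{-1/2+1/(2k)}$ for every $\alpha$. For $k>1$, (5) allows $\lambda_n\to0$ throughout the range $\log p=o(n)$.

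For polynomial $p$ and power tails there is no sharp threshold, so A4 cannot simply be dropped from Theorem 1. The worst-case probability has an explicit limit instead. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process.

**Theorem 3.** Suppose that $\Pr(|\epsilon|>t)\sim(s/t)^\gamma$ with $s>0$ and $\gamma>2$, and that $\log p/\log n\to\alpha$ for a noninteger $\alpha>1$. Let $\lambda_n=xs\sqrt{M_1}\,n^{1/\gamma-1/2}$ with $x>0$. Assume A3 and $\beta_{\min}/\lambda_n\to\infty$. Then for every design

$$\liminf_{n\to\infty}\Pr\{\hat{\boldsymbol\beta}^o\in\mathcal A_n(\lambda_n)\}\ge\Pr\Big(\sum_{i=1}^{\lfloor\alpha\rfloor}\Gamma_i^{-2/\gamma}\le x^2\Big),$$

and for some design the probability converges to the right side.

### 4.3 Equivalence of the Global Minimum and the Oracle Estimator

Fix $\delta>0$, and put $K=M_1(a+1+M_1a^2)$ and $\kappa=(1+1/\delta)K$.

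A5. For every $T\subset\{1,\ldots,p\}$ with $|T\setminus S|\le\kappa|S\setminus T|$,
$$\|(\mathbf I-P_T)\mathbf X\boldsymbol\beta^*\|^2/n\ge9\kappa\lambda_n^2|S\setminus T|.$$

This is an identifiability margin of the kind used for best subset selection by Shen, Pan, and Zhu (2012) and Guo, Zhu, and Fan (2020).

**Theorem 4.** Assume A1, A2, A5, and one of the following:

(i) A4 holds and $\lambda_n\ge(1+\delta)\lambda_n^*$;

(ii) $p\to\infty$, $\log p=o(n)$, and, for some $k\ge1$, $\mathrm E|\epsilon|^{2k}<\infty$ and (5) holds.

Then, with probability tending to 1, $\hat{\boldsymbol\beta}^o$ is the unique global minimum of (1) over $R^p$ with $\lambda=\lambda_n$.

*Remark.* Suppose that $\mathbf X_A^\top\mathbf X_A/n$ has smallest eigenvalue at least $\rho$ for all $A\supset S$ with $|A|\le(\kappa+1)q$. Then the left side of A5 is at least $\rho\beta_{\min}^2|S\setminus T|$, so A5 holds if $\beta_{\min}\ge3(\kappa/\rho)^{1/2}\lambda_n$. For diverging $p$, Theorem 4 therefore contains Theorem 3 of Kim et al. (2008).

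The least favorable designs in our proofs satisfy A5 once $\beta_{\min}\ge3\sqrt\kappa\lambda_n$. Hence $\lambda_n^*$ is also the exact threshold for global optimality.

## 5. EXAMPLES

For Gaussian noise, $D(r)=\sigma^2e^{-2r}$ (Shannon 1959), so

$$\lambda_n^*=\sigma\{M_1(1-p^{-2/n})\}^{1/2}.$$

In particular, a vanishing $\lambda_n$ requires $\log p=o(n)$. The dimension printed as $\exp(c_3n)$ in Theorem 2 of Kim et al. (2008) is thus presumably meant to be $\exp(n^{c_3})$. For other distributions we need $G$ at low rates.

**Proposition 1.** The following hold as $r\to0$.

(a) If $\epsilon$ is sub-Gaussian and $v$ is the smallest constant with $\mathrm Ee^{\theta\epsilon}\le e^{v\theta^2/2}$ for all $\theta$, then $G(r)\sim2vr$.

(b) If $-\log\Pr(|\epsilon|>t)\sim(t/s)^\gamma$ with $0<\gamma<2$, then $G(r)\sim s^2r\{\log(1/r)\}^{2/\gamma-1}$.

(c) If $\Pr(|\epsilon|>t)\sim(s/t)^\gamma$ with $\gamma>2$, then $G(r)\sim\dfrac{\gamma s^2}{\gamma-2}\Big\{\dfrac r{\log(1/r)}\Big\}^{1-2/\gamma}$.

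In each case, $\log p/\log n\to\infty$ implies A4.

Table 1. Critical levels when $M_1=1$ and $\log n\ll\log p\ll n$

| Noise | $(\lambda_n^*)^2$ to first order |
|---|---|
| Sub-Gaussian with optimal constant $v$ | $2v\,n^{-1}\log p$ |
| Laplace with scale $s$ | $s^2\,n^{-1}(\log p)\log(n/\log p)$ |
| Power tail of index $\gamma$, such as Student $t_\gamma$ | $\dfrac{\gamma s^2}{\gamma-2}\Big\{\dfrac{\log p}{n\log(n/\log p)}\Big\}^{1-2/\gamma}$ |

The first row shows that the usual union bound is exact for sub-Gaussian noise, and that $v$ cannot be replaced by $\sigma^2$ when the two differ. The second shows that, already for Laplace noise, no constant multiple of $(n^{-1}\log p)^{1/2}$ works for all designs.

## 6. CONCLUDING REMARKS

We have found the smallest regularization parameter that guarantees the oracle property of SCAD, locally and globally, over the designs satisfying A1 and A2. The threshold is a worst-case quantity, and a particular design may tolerate a smaller value. It also depends on the noise distribution. Estimating it from residuals would be of practical interest.

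Theorem 4 concerns the global minimum and makes no claim about computing it. We have not optimized the constants in A5. Theorem 3 leaves open integer $\alpha$ and the corresponding limit for the global minimum.

## APPENDIX A: PRELIMINARY RESULTS

We drop the subscript $n$ and write "whp" for "with probability tending to 1." We use three published facts.

F1. If $\xi_1,\ldots,\xi_n$ are independent with values in $[-b,b]$, and $Z$ is a convex 1-Lipschitz function of them, then $\Pr(Z>\mathrm EZ+t)\le\exp\{-t^2/(8b^2)\}$ (Boucheron, Lugosi, and Massart 2013, thm. 6.10).

F2. If $\Pr(|\xi|\ge t)\le2e\exp(-t^2/v)$ for all $t>0$, then $\mathrm Ee^{\theta(\xi-\mathrm E\xi)}\le e^{c_0v\theta^2}$ for all $\theta$, where $c_0$ is an absolute constant (Vershynin 2018, secs. 2.5 and 2.6).

F3. For $0<\eta<1$, the unit sphere of a $d$-dimensional subspace with projection $P$ has a subset of size at most $(3/\eta)^d$ over which $\max_hh^\top x\ge(1-\eta)\|Px\|$ for all $x$ (Vershynin 2018, secs. 4.2 and 4.4).

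*Proof of Lemma 1.* Let $\mathbf U=(U_1,\ldots,U_n)$ be a maximizing element of $\mathcal H$, and put $r_i=I(U_i;\epsilon_i)$. Because the errors are independent,
$$\sum_ir_i\le\sum_iI(\mathbf U;\epsilon_i)\le I(\mathbf U;\boldsymbol\epsilon)\le\log|\mathcal H|.$$
By (2), the Cauchy–Schwarz inequality, and concavity,
$$\mathrm E\mathbf U^\top\boldsymbol\epsilon\le\sum_i\{\mathrm EU_i^2\,G(r_i)\}^{1/2}\le\Big\{\sum_iG(r_i)\Big\}^{1/2}\le\{nG(n^{-1}\log|\mathcal H|)\}^{1/2}.\qquad\square$$

*A noise statistic.* For $T\subset\{1,\ldots,p\}$ put $f=|T\setminus S|$ and $l=|S\setminus T|$. Let $W=W(\boldsymbol\epsilon)$ be the smallest nonnegative number such that, for all $T$,

$$\|(P_{S\cup T}-P_S)\boldsymbol\epsilon\|\le W\sqrt f,\qquad\|(P_{S\cup T}-P_T)\boldsymbol\epsilon\|\le W\sqrt{f+l}.\tag{A.1}$$

Then $W$ is a seminorm in $\boldsymbol\epsilon$. It is bounded by the norm of the projection of $\boldsymbol\epsilon$ onto the column space of $\mathbf X$.

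For $j\in S$ let $\tilde x_j=(\mathbf I-P_{S\setminus\{j\}})X^j$ and $g_j=\tilde x_j/\|\tilde x_j\|$. We have $\hat\beta_j^o-\beta_j^*=g_j^\top\boldsymbol\epsilon/\|\tilde x_j\|$, and A2 gives $\|\tilde x_j\|^2\ge nM_2$. Taking $T=S\cup\{j\}$ and $T=S\setminus\{j\}$ in (A.1) yields

$$\max_{j\notin S}|z_j|\le\Big(\frac{M_1}n\Big)^{1/2}W,\qquad\sqrt{nM_2}\,\max_{j\in S}|\hat\beta_j^o-\beta_j^*|\le\max_{j\in S}|g_j^\top\boldsymbol\epsilon|\le W.\tag{A.2}$$

For each $d\ge1$, at most $2p^d$ projections occur in (A.1) with right side $W\sqrt d$, and each has rank at most $d$. By F3 there are deterministic subsets $\mathcal H_d$ of the unit ball such that

$$|\mathcal H_d|\le(6p/\eta)^d,\qquad Z_d=\max_{h\in\mathcal H_d}h^\top\boldsymbol\epsilon\ge0,\qquad W\le\frac1{1-\eta}\max_d\frac{Z_d}{\sqrt d}.\tag{A.3}$$

Here a zero projection is represented by $h=0$.

*Block designs.* Given unit vectors $h_1,\ldots,h_{p-q}\in R^{n-q}$, with repetitions allowed, let $X^j=\sqrt{nM_1}\,e_j$ for $j\le q$, where $e_j$ is the $j$th coordinate vector. Let $X^{q+j}=\sqrt{nM_1}\,(0,h_j^\top)^\top$. Then A1 and A2 hold, and the left side of A5 equals $M_1\sum_{j\in S\setminus T}\beta_j^{*2}$. If $\boldsymbol\epsilon_-$ denotes the last $n-q$ errors, then

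$$z_{q+j}=(M_1/n)^{1/2}h_j^\top\boldsymbol\epsilon_-.\tag{A.4}$$

We also need a bound similar to that of Kearns and Saul (1998).

**Lemma A.1.** Let $b>\sigma$, $L=\log(2b/\sigma)$, and $\xi_i=\epsilon_i1(|\epsilon_i|\le b)-\mathrm E\{\epsilon1(|\epsilon|\le b)\}$. If $\|h\|\le1$ and $t>0$, then $\Pr(h^\top\boldsymbol\xi>t)\le\exp\{-t^2L/(16b^2)\}$.

*Proof.* Put $B=2b$, so that $|\xi_i|\le B$ and $\mathrm E\xi_i^2\le\sigma^2$. If $|\theta|B\le L$, then
$$\log\mathrm Ee^{\theta\xi_i}\le\theta^2\sigma^2e^L/2=\theta^2\sigma B/2\le\theta^2B^2/L,$$
because $L\le B/\sigma$. If $|\theta|B>L$, then $\log\mathrm Ee^{\theta\xi_i}\le|\theta|B\le\theta^2B^2/L$. Chernoff's bound completes the proof. $\square$

## APPENDIX B: PROOF OF THEOREM 1

By A4 and a diagonal argument, there is a sequence $b=b_n>0$ with

$$b=o(\tau),\qquad n\mathrm E\{\epsilon^21(|\epsilon|>b)\}=o(b^2).\tag{B.1}$$

In particular, the event $\Omega=\{\max_i|\epsilon_i|\le b\}$ holds whp.

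*Step 1: The irrelevant covariates.* Fix $\eta\in(0,1)$ and use (A.3). Since $Z_d\ge0$, Lemma 1 and (3) give, uniformly in $d$,

$$\mathrm E(Z_d\mid\Omega)\le\frac{\mathrm EZ_d}{\Pr(\Omega)}\le\frac{\tau}{\Pr(\Omega)}\Big\{\frac{d\log(6p/\eta)}{\log p}\Big\}^{1/2}=\{1+o(1)\}\tau\sqrt d.$$

Given $\Omega$, the errors are independent and bounded by $b$. For large $n$, F1 therefore gives

$$\Pr\{Z_d>(1+2\eta)\tau\sqrt d\text{ for some }d\mid\Omega\}\le\sum_{d\ge1}\exp\Big(-\frac{d\eta^2\tau^2}{8b^2}\Big)\to0.$$

As $\eta$ is arbitrary,

$$W\le\{1+o_p(1)\}\tau.\tag{B.2}$$

*Step 2: The relevant covariates.* We show that

$$\max_{j\in S}|\hat\beta_j^o-\beta_j^*|=o_p(\lambda^*).\tag{B.3}$$

Choose $A=A_n\to\infty$ with $A\le\sqrt n$ and $Ab^2=o(\tau^2)$. Let $t_0=\inf\{t\ge0:\Pr(|\epsilon|>t)\le A/n\}$. Write $\epsilon_i=\xi_i+\zeta_i$, where $\xi_i$ and $\zeta_i$ are the centered versions of $\epsilon_i1(|\epsilon_i|\le t_0)$ and $\epsilon_i1(|\epsilon_i|>t_0)$. By (B.1),

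$$\mathrm E\|\boldsymbol\zeta\|^2\le Ab^2+n\mathrm E\{\epsilon^21(|\epsilon|>b)\}=o(\tau^2).$$

For $0<t\le t_0$ we have $\pi=\Pr(|\epsilon|\ge t)\ge A/n$. Since $x\log(2e/x)$ increases on $(0,1]$, it follows that $n\pi\log(2e/\pi)\ge(A/2)\log n$. Hence (4), with $r=n^{-1}\log p$, implies

$$\log(2e/\pi)\ge t^2/v_n,\qquad\text{where }v_n=\frac{\tau^2}{\min\{(A/2)\log n,\ \log p\}}=o\Big(\frac{\tau^2}{\log n}\Big).$$

Thus F2 applies to $\epsilon1(|\epsilon|\le t_0)$ with $v=v_n$. A union bound over the $q\le n$ unit vectors $g_j$ gives
$$\max_j|g_j^\top\boldsymbol\xi|=O_p\{(v_n\log n)^{1/2}\}=o_p(\tau).$$
Also $\max_j|g_j^\top\boldsymbol\zeta|\le\|\boldsymbol\zeta\|=o_p(\tau)$, so (A.2) gives (B.3).

Part (a) follows from K1, (A.2), (B.2), and (B.3). For part (c), (B.3) shows that the estimate of the smallest nonzero coefficient has absolute value $\beta_{\min}\{1+o_p(1)\}$, and K2 applies.

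The remaining steps prove part (b). They follow Shannon's random coding argument with information densities; see Kostina and Verdú (2012) for nonasymptotic treatments. Truncation and quantization provide the relative accuracy needed at vanishing rates.

*Step 3: A nearly optimal channel with few values.* Put $r=n^{-1}\log p$ and $G=G(r)=\tau^2/n$. Fix $\eta\in(0,1/5)$ with $(1-5\eta)^{1/2}>1-\delta$. By (2) and (3), there is a variable $U$, depending on $n$, with

$$\mathrm EU^2=1,\qquad I(U;\epsilon)\le(1-\eta)r,\qquad\mathrm E(U\epsilon)\ge\{(1-2\eta)G\}^{1/2}.$$

Let $\bar\epsilon=\epsilon1(|\epsilon|\le b)$ and $V_0=\mathrm E(\bar\epsilon\mid U)$. By (B.1), $\mathrm E(\epsilon-\bar\epsilon)^2=o(G)$. For large $n$, therefore,
$$\mathrm EV_0^2\ge(\mathrm EUV_0)^2=(\mathrm EU\bar\epsilon)^2\ge(1-3\eta)G.$$

Obtain $V$ by rounding $V_0$ toward 0 to a multiple of $b/\sqrt n=o(\sqrt G)$. Then $|V|\le b$, and $V$ takes at most $2\sqrt n+1$ values. Since $V$ is a function of $U$, for large $n$ we have

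$$g=\mathrm EV^2\ge(1-4\eta)G,\qquad\mathrm E(V\bar\epsilon)=\mathrm E(VV_0)\ge g,\qquad I(V;\epsilon)\le(1-\eta)r.$$

Let $n_0=n-q\sim n$, and let $(\mathbf V,\boldsymbol\epsilon_-)$ consist of $n_0$ iid copies $(V_i,\epsilon_i)$ of $(V,\epsilon)$. Both $\sum V_i^2$ and $\sum V_i\bar\epsilon_i$ have variance at most $n_0b^2g=o(n_0^2g^2)$. Moreover, whp $\bar\epsilon_i=\epsilon_i$ for all $i$. By Chebyshev's inequality, whp

$$\mathbf V\ne0\quad\text{and}\quad\mathbf V^\top\boldsymbol\epsilon_-/\|\mathbf V\|\ge(1-5\eta)^{1/2}\tau.\tag{B.4}$$

*Step 4: Concentration of the information density.* Let $\iota(v,x)=\log\{\Pr(V=v\mid\epsilon=x)/\Pr(V=v)\}$ and $\iota_i=\iota(V_i,\epsilon_i)$. Then $\mathrm E\iota_i=I(V;\epsilon)$ and $\mathrm Ee^{-\iota_i}\le1$.

Put $\ell=2\log n$. The event $\iota_i>\ell$ requires $V_i$ to take a value of probability less than $n^{-2}$. Hence
$$\Pr(\max_i\iota_i>\ell)\le n(2\sqrt n+1)n^{-2}\to0.$$

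The function $\phi(y)=y-1+e^{-y}$ increases on $[0,\infty)$ and satisfies $\phi(y)\ge y^2/(2+y_+)$. For $y\le0$ this follows from Taylor's formula, and for $y\ge0$ it is the inequality $e^{-y}\ge(2-y)/(2+y)$. Thus
$$\mathrm E\{\min(\iota_i,\ell)^2\}\le(2+\ell)\mathrm E\phi(\iota_i)\le(2+\ell)I(V;\epsilon).$$

So $\sum_i\min(\iota_i,\ell)$ has mean at most $(1-\eta)\log p$ and variance at most $(2+\ell)\log p$. The variance is $o\{(\log p)^2\}$ by A4. Therefore, whp

$$\sum_i\iota_i\le(1-\eta/2)\log p.\tag{B.5}$$

*Step 5: The codebook.* Let $\mathcal E$ be the set of pairs $(\mathbf v,\mathbf x)$ that satisfy (B.4) and (B.5), and let
$$\rho(\mathbf x)=\Pr\{(\mathbf V,\boldsymbol\epsilon_-)\in\mathcal E\mid\boldsymbol\epsilon_-=\mathbf x\}.$$
We have shown that $\mathrm E\rho(\boldsymbol\epsilon_-)\to1$. By (B.5), an independent copy $\tilde{\mathbf V}$ of $\mathbf V$ satisfies $\Pr\{(\tilde{\mathbf V},\mathbf x)\in\mathcal E\}\ge p^{-1+\eta/2}\rho(\mathbf x)$.

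Draw $p-q\ge p/2$ such copies independently. The probability that none of them forms a pair in $\mathcal E$ with $\boldsymbol\epsilon_-$ is at most
$$\Pr\{\rho(\boldsymbol\epsilon_-)<1/2\}+\exp(-p^{\eta/2}/4)\to0.$$
By Fubini's theorem, some deterministic realization of the copies obeys the same bound. Normalize its nonzero vectors and use them in a block design. By (A.4) and (B.4), $\max_j|z_j|>(1-\delta)\lambda^*$ whp. Now K2 proves part (b). $\square$

## APPENDIX C: PROOF OF THEOREM 2

Let $y=N/\log p$, which tends to infinity. For large $n$ we have $m\ge1$, $m\log y=\log p$, and $N/m=y\log y$. Put $\psi=\sqrt m\,(N/m)^{1/(2k)}$. Condition (5) says that $\psi=O(\sqrt n\lambda)$.

*Sufficiency.* By K1 and (A.2), it is enough to prove

$$W=o_p(\psi).\tag{C.1}$$

Fix $u>0$ and put $b=u(N/m)^{1/(2k)}$. Define $\boldsymbol\xi$ and $L$ as in Lemma A.1. Then $L\sim(\log y)/(2k)$, so $\log(12p)/L\le3km$ for large $n$.

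Apply (A.3) to $\boldsymbol\xi$ with $\eta=1/2$, and apply Lemma A.1 with $t^2=32db^2\log(12p)/L$. Outside an event of probability at most $\sum_{d\ge1}(12p)^{-d}\to0$,
$$W(\boldsymbol\xi)\le2(96kmb^2)^{1/2}\le20\sqrt k\,u\psi.$$

The column space of $\mathbf X$ has dimension at most $N$, and $\boldsymbol\epsilon-\boldsymbol\xi$ has iid centered coordinates. Hence
$$\mathrm EW(\boldsymbol\epsilon-\boldsymbol\xi)^2\le N\mathrm E\{\epsilon^21(|\epsilon|>b)\}=o(Nb^{2-2k})=o(\psi^2).$$
Since $W$ is a seminorm and $u$ is arbitrary, (C.1) follows.

*Necessity.* If (5) fails, then $x_n=\max\{\sqrt n\lambda/\psi,(m/N)^{1/2}\}$ tends to 0 along a subsequence. Thin the subsequence so that $\sum x_n\le1/2$. Along it put
$$t_n=6x_n(N/m)^{1/(2k)},\qquad\pi_n=m/(Nx_n)\le x_n.$$
Let the noise distribution assign mass $\pi_n$ to each of $\pm t_n$ and the remaining mass to 0. It is symmetric, and
$$\mathrm E|\epsilon|^{2k}=2\cdot6^{2k}\sum x_n^{2k-1}<\infty.$$

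Let $N_0=\lfloor N/2\rfloor$ and $d=\max(1,\lfloor m/4\rfloor)$, so that $m/8\le d\le m$. By A3, $N_0\le n-q$ for large $n$. Consider the unit vectors $d^{-1/2}1_A$, where $A$ ranges over the $d$-subsets of the first $N_0$ coordinates of $R^{n-q}$.

There are at most $p/2$ such vectors. This is clear if $d=1$. If $d>1$, then for large $n$
$$\log\binom{N_0}d\le\frac m4\log(8ey\log y)\le\frac12\log p.$$
We may therefore use all of them in a block design.

The number of the $N_0$ errors that equal $t_n$ is binomial with mean at least $N_0\pi_n\ge d/(3x_n)$. Along the subsequence it is thus at least $d$ whp. In that event (A.4) gives
$$\sqrt n\max_j|z_j|\ge\sqrt d\,t_n\ge2x_n\psi>\sqrt n\lambda.$$
By K2, $\Pr\{\hat{\boldsymbol\beta}^o\in\mathcal A_n(\lambda_n)\}\to0$ along the subsequence. $\square$

## APPENDIX D: PROOF OF THEOREM 3

Let $\nu=\lfloor\alpha\rfloor$ and $c_n=sn^{1/\gamma}$. Let $Q_n^2$ be the sum of the $\nu$ largest values of $\epsilon_i^2$. The $\nu$ largest values of $|\epsilon_i|/c_n$ converge jointly in distribution to $(\Gamma_i^{-1/\gamma})_{i\le\nu}$ (Resnick 1987, chaps. 3 and 4). Thus $Q_n^2/c_n^2$ converges in distribution to $\sum_{i\le\nu}\Gamma_i^{-2/\gamma}$, whose law is continuous.

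We claim that any deterministic set of at most $p$ vectors $h$ in the unit ball satisfies

$$\max_h|h^\top\boldsymbol\epsilon|\le Q_n+o_p(c_n).\tag{D.1}$$

Fix $u>0$ and let $b=uc_n$. Write $\epsilon_i=\xi_i+\mu+\zeta_i$, where $\xi_i$ is as in Lemma A.1, $\zeta_i=\epsilon_i1(|\epsilon_i|>b)$, and $\mu=-\mathrm E\zeta_i$.

Lemma A.1 and a union bound give $\max_h|h^\top\boldsymbol\xi|\le c'uc_n$ whp, where $c'$ depends only on $\alpha$ and $\gamma$. Since $\mathrm E|\zeta_i|=O(c_n/n)$, the constant term contributes at most $\sqrt n|\mu|=o(c_n)$, and $\sum_i|\zeta_i|=O_p(c_n)$.

Each $h$ has at most $(\log n)^2$ coordinates that exceed $1/\log n$ in absolute value. The probability that more than $\nu$ of them have $\zeta_i\ne0$ is $O[\{(\log n)^2/n\}^{\nu+1}]=o(1/p)$. So whp, for all $h$ simultaneously,
$$|h^\top\boldsymbol\zeta|\le Q_n+\sum_i|\zeta_i|/\log n.$$
As $u$ is arbitrary, (D.1) follows.

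Apply (D.1) to the vectors $(\mathbf I-P_S)X^j/\sqrt{nM_1}$, $j\notin S$, and $g_j$, $j\in S$. We obtain
$$\max_{j\notin S}|z_j|/\lambda\le Q_n/(xc_n)+o_p(1),\qquad\max_{j\in S}|\hat\beta_j^o-\beta_j^*|=O_p(\lambda).$$
Now K1 gives the stated lower bound.

For attainment, apply F3 with $\eta=1/\log n$ to every $\nu$-dimensional coordinate subspace of $R^{n-q}$. This produces at most $(3n\log n)^\nu$ vectors, which is less than $p/2$ for large $n$ because $\nu<\alpha$. The resulting block design satisfies
$$\max_j|z_j|/\lambda\ge(1-1/\log n)Q_{n-q}/(xc_n),$$
where $Q_{n-q}$ is computed from $\boldsymbol\epsilon_-$. Since $c_{n-q}\sim c_n$, K2 gives the matching upper bound. $\square$

## APPENDIX E: PROOF OF THEOREM 4

We compare (1) with a subset selection criterion by rounding small coefficients at random, as in Maurey's empirical method (Pisier 1981). Related comparisons between concave and $\ell_0$ penalties appear in Zhang and Zhang (2012) and Soubies, Blanc-Féraud, and Aubert (2015).

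Put $\omega^2=n\lambda^2/M_1$. By (B.2) in case (i) and (C.1) in case (ii), $W^2\le\omega^2/(1+\delta)$ whp. Fix data for which this holds.

*Step 1: Comparison of subsets.* Let $\mathrm{RSS}(T)=\|(\mathbf I-P_T)Y\|^2$ and
$$\Delta(T)=\mathrm{RSS}(T)-\mathrm{RSS}(S)+\omega^2(f-Kl).$$
We show that $\Delta(T)>0$ for $T\ne S$. We have
$$\mathrm{RSS}(T)-\mathrm{RSS}(S)=\|(P_{S\cup T}-P_T)Y\|^2-\|(P_{S\cup T}-P_S)\boldsymbol\epsilon\|^2,$$
so (A.1) gives
$$\Delta(T)\ge\|(P_{S\cup T}-P_T)Y\|^2+\omega^2\Big(\frac\delta{1+\delta}f-Kl\Big).$$
This is positive if $f>\kappa l$. Otherwise $l\ge1$ and $f+l\le2\kappa l$. Because $(P_{S\cup T}-P_T)\mathbf X\boldsymbol\beta^*=(\mathbf I-P_T)\mathbf X\boldsymbol\beta^*$, A5 and (A.1) give
$$\|(P_{S\cup T}-P_T)Y\|\ge(3-\sqrt2)\omega\sqrt{\kappa l}>\omega\sqrt{Kl},$$
and again $\Delta(T)>0$.

*Step 2: Rounding.* Fix $\boldsymbol\beta\in R^p$. Put $u_j=a\lambda$ for $j\in S$ and $u_j=\lambda/M_1$ for $j\notin S$. Define independent variables $\tilde\beta_j$ as follows. If $|\beta_j|\ge u_j$, set $\tilde\beta_j=\beta_j$. Otherwise set $\tilde\beta_j=u_j\,\mathrm{sign}(\beta_j)$ with probability $|\beta_j|/u_j$, and $\tilde\beta_j=0$ with the remaining probability.

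Probabilities and expectations in this step refer only to the rounding. We have $\mathrm E\tilde{\boldsymbol\beta}=\boldsymbol\beta$, and by A1

$$\mathrm E\|Y-\mathbf X\tilde{\boldsymbol\beta}\|^2\le\|Y-\mathbf X\boldsymbol\beta\|^2+nM_1\sum_j\mathrm{var}(\tilde\beta_j).\tag{E.1}$$

With $t=|\beta_j|$, the variance of $\tilde\beta_j$ is $t(u_j-t)_+$. For $j\notin S$,

$$2J_\lambda(t)-M_1\mathrm{var}(\tilde\beta_j)\ge(\lambda^2/M_1)\Pr(\tilde\beta_j\ne0).\tag{E.2}$$

Indeed, if $t<u_j$, the left side is $\lambda t+M_1t^2$ and the right side is $\lambda t$. If $t\ge u_j$, the left side is at least $2\lambda^2/M_1$.

For $j\in S$, concavity gives $2J_\lambda(t)\ge(a+1)\lambda^2\Pr(\tilde\beta_j\ne0)$. Also $\mathrm{var}(\tilde\beta_j)\le a^2\lambda^2\Pr(\tilde\beta_j=0)$. Hence

$$2J_\lambda(t)-M_1\mathrm{var}(\tilde\beta_j)\ge(a+1)\lambda^2-K(\lambda^2/M_1)\Pr(\tilde\beta_j=0).\tag{E.3}$$

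Let $T$ be the support of $\tilde{\boldsymbol\beta}$. Combining (E.1)–(E.3) with $2nC(\hat{\boldsymbol\beta}^o)\le\mathrm{RSS}(S)+nq(a+1)\lambda^2$ gives

$$2n\{C(\boldsymbol\beta)-C(\hat{\boldsymbol\beta}^o)\}\ge\mathrm E\Delta(T)+\mathrm E\{\|Y-\mathbf X\tilde{\boldsymbol\beta}\|^2-\mathrm{RSS}(T)\}.$$

Both terms on the right are nonnegative. If both vanish, then almost surely $T=S$ and $\tilde{\boldsymbol\beta}$ is a least squares fit on $S$. By A2 this means $\tilde{\boldsymbol\beta}=\hat{\boldsymbol\beta}^o$, and so $\boldsymbol\beta=\mathrm E\tilde{\boldsymbol\beta}=\hat{\boldsymbol\beta}^o$. $\square$

## APPENDIX F: PROOF OF PROPOSITION 1

The upper bounds use the dual approach to the rate–distortion function (Csiszár 1974). Part (a) reflects the duality between sub-Gaussian and entropy bounds (Bobkov and Götze 1999). Coding only the large values, as we do in (b) and (c), is a familiar low-rate strategy (Weidmann and Vetterli 2012).

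The Donsker–Varadhan inequality, applied to the joint law of $(U,\epsilon)$ and the product of its marginals, gives the implication

$$\sup_x\mathrm Ee^{\Phi(x,\epsilon)}\le1\quad\Longrightarrow\quad\mathrm E\Phi(U,\epsilon)\le I(U;\epsilon).\tag{F.1}$$

**Lemma F.1.** Let $b,c>0$ and $w=\exp\{\min(\epsilon^2,b^2)/c\}$. If $\mathrm E(\epsilon^2w)\le c/100$, then $G(r)\le\mathrm E(\epsilon^2-b^2)_++cr$ for all $r$.

*Proof.* By scaling we may take $c=1$. Then $\mathrm Ew\le1+\mathrm E(\epsilon^2w)\le1.01$. It suffices to verify the hypothesis of (F.1) for
$$\Phi=2x\epsilon-x^2-(\epsilon^2-b^2)_+=\min(\epsilon^2,b^2)-(\epsilon-x)^2.$$

If $x^2>1/2$, splitting at $|\epsilon|=|x|/2$ gives $\mathrm Ee^\Phi\le8\mathrm E(\epsilon^2w)+e^{-1/8}\mathrm Ew<1$.

If $x^2\le1/2$, let $Z=\min(2x\epsilon-x^2,b^2)$. Then $\Phi\le Z\le\log w$, $\mathrm EZ\le-x^2$, and $|Z|\le|2x\epsilon-x^2|$. Since $e^Z\le1+Z+Z^2w/2$,
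$$\mathrm Ee^\Phi\le1-x^2+4x^2\mathrm E(\epsilon^2w)+x^4\mathrm Ew\le1.\qquad\square$$

*Part (a).* Taking $\Phi=(2x\epsilon-x^2)/(2v)$ in (F.1) gives $G(r)\le2vr$.

For $0<v'<v$, choose $\theta$ and $B$ with $\mathrm E\{e^{\theta\epsilon}1(|\epsilon|\le B)\}>e^{v'\theta^2/2}$. Let $g(\epsilon)$ be proportional to $e^{\theta\epsilon}1(|\epsilon|\le B)$ with $\mathrm Eg=1$. Put $\mu=\mathrm E(\epsilon g)$ and $H=\mathrm E(g\log g)$. Then
$$0\le H<\theta\mu-v'\theta^2/2\le\mu^2/(2v').$$
Thus $\mu\ne0$, and hence $H>0$.

For small $t>0$, let $U\in\{0,\mu\}$ with $\Pr(U=\mu\mid\epsilon)=tg(\epsilon)$. Then $2\mathrm E(U\epsilon)-\mathrm EU^2=t\mu^2$. Because $g$ is bounded, $I(U;\epsilon)=tH+O(t^2)$. The limit of $G(r)/r$ at 0 exists by concavity, and it is therefore at least $\mu^2/H>2v'$.

In parts (b) and (c) we scale so that $s=1$, put $L=\log(1/r)$, fix $\eta\in(0,1)$, and let $\eta\to0$ at the end.

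*Part (b).* Take $b^\gamma=(1+\eta)L$ and $c=(1+\eta)b^{2-\gamma}$. Then $w\le\exp\{|\epsilon|^\gamma/(1+\eta)\}$, so $\mathrm E(\epsilon^2w)$ stays bounded while $c\to\infty$. Also $\mathrm E(\epsilon^2-b^2)_+=o(r)$. Lemma F.1 gives
$$G(r)\le(1+\eta)^{2/\gamma}rL^{2/\gamma-1}+o(r).$$
Conversely, (4) with $t^\gamma=(1-\eta)L$ has $\pi=r^{1-\eta+o(1)}$ and gives $G(r)\ge\{1+o(1)\}r\{(1-\eta)L\}^{2/\gamma-1}$.

*Part (c).* Take $b=(r/L)^{-1/\gamma}$ and $c=(1+\eta)b^2/L$. Then $L\sim\gamma\log b$ and $w\le b^{\gamma/(1+\eta)+o(1)}$. Splitting at $\epsilon^2=c$ gives
$$\mathrm E(\epsilon^2w)\le e\sigma^2+b^{2-\gamma\eta/(1+\eta)+o(1)}=o(c).$$
By Lemma F.1,
$$G(r)\le\Big\{\frac2{\gamma-2}+1+\eta+o(1)\Big\}b^{2-\gamma}.$$

Conversely, let $U=0$ if $|\epsilon|\le b$. Otherwise obtain $U$ by rounding $\epsilon$ toward 0 to a point $\pm b(1+\eta)^j$ with integer $j\ge0$. Given $|\epsilon|>b$, the index $j$ has bounded mean and hence bounded entropy. So the entropy of $U$ is $\{1+o(1)\}b^{-\gamma}\log(b^\gamma)\sim r$. Moreover,
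$$2\mathrm E(U\epsilon)-\mathrm EU^2\ge\mathrm EU^2\ge\frac{\mathrm E\{\epsilon^21(|\epsilon|>b)\}}{(1+\eta)^2}\sim\frac{\gamma b^{2-\gamma}}{(\gamma-2)(1+\eta)^2}.$$
Together with (3), this proves (c).

*Verification of A4.* By passing to subsequences, we may assume that $n^{-1}\log p$ is bounded away from 0 or tends to 0. The first case was treated after A4.

In the second case, parts (a) and (b) give $\tau^\gamma/\log n\to\infty$, with $\gamma=2$ in (a). To see this, consider $\log p\le\sqrt n$ and $\log p>\sqrt n$ separately. The truncated moment in A4 is then $o(1/n)$.

Part (c) shows that $\tau^2$ is at least a constant multiple of $n^{2/\gamma}(\log p/\log n)^{1-2/\gamma}$. Hence $\tau^\gamma/n\to\infty$, and the truncated moment is $O(\tau^{2-\gamma})=o(\tau^2/n)$. $\square$
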